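\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{lem}[defi]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sm}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{The Extended Kalman Filter Almost Never Converges on Curved
Conservative Orbits with Shear, Whatever the Process Noise Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

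\begin{document}
\maketitle

\begin{abstract}
Ollivier identified the fading-memory extended Kalman filter with a
natural gradient descent on trajectories, and asked whether this yields a
convergence proof. We show that the expected convergence theorem is false
for the basic motions of classical mechanics, and that no process noise
schedule repairs it.

Take a Kepler ellipse or a nondegenerate KAM torus of a mechanical
system. Run the filter in Cartesian coordinates with the exact model, on
position measurements with a nonresonant sampling period and Gaussian
noise of variance $\sigma^2\leq 1$. Let the process noise and the fading
memory be arbitrary functions of time and of the current estimate. Then
for Lebesgue-almost every initial mean and covariance, the upper limit of
the error is almost surely at least $c_0\sigma^2$, where $c_0>0$ depends
neither on $\sigma$ nor on the schedule. The same holds, for fast
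sampling, on compact invariant sets of homogeneous potentials of degree
other than $2$ with invertible Hessian. This includes planetary $N$-body
motions, regular or chaotic.

On a fully observed, nonresonant integrable torus with twist, the failure
persists in every global system of coordinates. Yet in unwrapped angles,
for small noise and initial error, the filter converges with high
probability and attains the Cram\'er--Rao bound. The main tool is a
volume inequality on the space of means and covariances.
\end{abstract}

\paragraph{Overview.}
Suppose that a known deterministic system is observed in noise:
\begin{equation}
\label{eq:model}
s^*_t=f(s^*_{t-1}),\qquad y_t=h(s^*_t)+\sigma\xi_t ,
\end{equation}
where the $\xi_t$ are independent standard Gaussian vectors. Finitely
many numbers determine the trajectory, so finding it is a parametric
estimation problem. Ollivier \cite{Oll19} proved that the extended Kalman
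filter with fading memory is Amari's online natural gradient for this
problem, with the process noise setting the learning rate.

For a static parameter in a regular model, a natural gradient with a
suitably decreasing learning rate converges locally, and the rate $1/t$
makes it Fisher efficient \cite{Ama98}. One would thus expect that, on an
observable system without exponential instability, a well-initialized
filter converges to the true trajectory when its process noise is
switched off at the right speed. Ollivier raises the question of such a
proof, and points out that stochastic gradient theory does not supply it.

We prove that there is, in general, no right speed. In each of the
following situations, for every process noise schedule and almost every
initialization, the filter converges with probability zero.
\begin{itemize}
\item Kepler ellipses and nondegenerate KAM tori of mechanical systems,
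in Cartesian coordinates, with position measurements and a nonresonant
sampling period (Theorem~\ref{thm:mech}).
\item Compact invariant sets of a homogeneous potential of degree other
than $2$, with the same coordinates and measurements, fast sampling, and
a nondegeneracy condition on the Hessian (Theorem~\ref{thm:mech}).
Neither integrability nor ergodicity is assumed.
\item Nonresonant integrable tori with twist, such as the oscillations of
a pendulum, in \emph{any} global coordinates, provided the sensor sees
the angles (Theorem~\ref{thm:charts}).
\end{itemize}
These follow from one general result on volume-preserving systems with
shear and curvature (Theorem~\ref{thm:main}). It also bounds the upper
limit of the error from below by a multiple of $\sigma^2$.

In the integrable case the data are not at fault: written in multivalued
angle coordinates, the same algorithm is locally convergent and efficient
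(Proposition~\ref{prop:angles}). The natural gradient of \cite{Oll19} is
intrinsic except for the chart in which each step is taken and the Fisher
matrix is carried along. So this choice can decide convergence, however
the learning rate of the filter tends to zero.

\paragraph{Example: tracking a satellite.}
Here is a heuristic picture. The period of an orbit depends on its
energy, so an error on the energy becomes a growing error on the phase.
We call this \emph{shear}. After $t$ observations, the phase is known
within $\sigma t^{-1/2}$ and the energy within $\sigma t^{-3/2}$. The
covariance ellipsoid is thus very thin and tangent to the energy surface.

But this surface is curved. Over the length of the ellipsoid it departs
from its tangent plane by about $\sigma^2/t$, which exceeds the thickness
once $t\gg\sigma^{-2}$. Each correction translates the ellipsoid without
turning it, and so tilts it with respect to the surface. The shear then
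stretches the tilted ellipsoid. Process noise might seem to help by
thickening the ellipsoid, but the shear turns thickness into length.

The proof turns this into two incompatible inequalities. If the filter
stays close to the truth, the shear forces its covariance to be thin on
average. On the other hand, thin covariances occupy little volume in the
space of means and covariances, and the filter contracts this volume too
slowly to keep them thin against the observation noise.

\paragraph{Does this contradict the practical success of the filter?}
No. The statement is asymptotic, and an error of order $\sigma^2$ is far
below the sensor noise when $\sigma$ is small. What fails is the
continued improvement of the estimate as data accumulate. Failure is
unsurprising when the gain stays bounded below; the content of the
theorems lies with the schedules for which it vanishes.

The results have the following limits. They allow a null set of
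exceptional initializations. They exclude convergence along sample paths,
and do not address convergence in probability. They do not cover process
noise adapted to past residuals, nor the unscented, iterated or
continuous-time filters. We do not claim that the exponent in $\sigma^2$
is optimal.

\paragraph{Related work.}
The link with the natural gradient comes from \cite{Oll18,Oll19}. The
latter paper also singles out the translation of the covariance matrix as
a non-intrinsic step, which is our starting point. Filters built on a
general affine connection are studied in \cite{GGM23}.

The known guarantees for the extended Kalman filter concern other
regimes: local convergence without noise \cite{Kre03}, bounded error
under two-sided bounds on the covariance \cite{RGYU99}, small-noise
limits \cite{Pic91,MOW25}, and stable signals \cite{DKT16}.

Several kinds of failure are known. Krener \cite{Kre03} discusses an
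example which is not uniformly observable. Ljung \cite{Lju79} shows that
parameter estimates for linear stochastic systems may be biased or
diverge. Julier and Uhlmann \cite{JU01} exhibit spurious information in
an unobservable mapping problem. For some chaotic systems, no method at
all can remove Gaussian noise \cite{LN06}. Our examples include
observable, nonchaotic systems with an exact model, and initial errors as
small as one likes.

Closest to the mechanism above is the ``banana effect'' of astrodynamics:
orbital uncertainty is badly described by a Cartesian Gaussian, and much
better in orbital elements \cite{JAA96,KBFH19}. In the same spirit,
Barrau and Bonnabel \cite{BB17} show by simulation that the filter can
diverge with small process noise where their invariant filter converges.
The geometric intuition, and the remedy of changing variables, belong to
these works. We know of no earlier proof that the filter fails to
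converge on such orbits for all schedules.

That noise and shear together create instability is known for
Hamiltonian systems \cite{BG02}. Our volume inequality is related in
spirit to the identity of \cite{BBP22} between volume contraction and the
Fisher information of a stationary density. Here there is no stationary
regime: the filter sets its own noise level, which tends to zero, and the
schedule is arbitrary.

\paragraph*{Notation conventions.}
Smooth means $C^\infty$. Derivatives of real-valued functions are row
vectors, and $E''$ is the Hessian of $E$. For matrices, $\|\cdot\|$ is
the operator norm, $|\cdot|$ is the Frobenius norm, and $\preceq$ is the
positive semidefinite order. Angles live in $\R^d/\Z^d$. We take
$0<\sigma\leq1$. Any fixed invertible observation covariance reduces to
this case by a linear change of $y$ and $h$.

\section{Kalman Filtering with a Schedule}

Let $U\subset\R^n$ be open. Let $f\colon U\to\R^n$ and
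$h\colon U\to\R^{\dim y}$ be smooth, with Jacobian matrices $F(s)$ and
$H(s)$, and assume that $F(s)$ is always invertible. Let
$\Omega\subset U$ be a compact set which $f$ maps bijectively onto
itself, so that $f$ is a diffeomorphism near $\Omega$. The true
trajectory in \eqref{eq:model} lies in $\Omega$.

We write the filter in information form, with covariances measured in
units of $\sigma^2$.

\begin{defi}[Extended Kalman filter]
A \emph{schedule} is a sequence of numbers $\alpha_t\geq0$ and matrices
$Q_t\succeq0$, each of which may be any Borel function of the predicted
state $s_{t|t-1}$. Starting from $s_0\in U$ and $P_0\succ0$, the filter
computes
\begin{align}
s_{t|t-1}&=f(s_{t-1}),\qquad H_t=H(s_{t|t-1}),\\
P_{t|t-1}&=(1+\alpha_t)F(s_{t-1})P_{t-1}F(s_{t-1})^\top+Q_t,
\label{eq:noise}\\
P_t^{-1}&=P_{t|t-1}^{-1}+H_t^\top H_t,\label{eq:fisher}\\
s_t&=s_{t|t-1}+K_t\bigl(y_t-h(s_{t|t-1})\bigr),\qquad K_t=P_tH_t^\top.
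\label{eq:grad}
\end{align}
If an estimate leaves $U$, the filter stops and its error is counted as
infinite.
\end{defi}

For $Q_t=0$ and constants $\alpha_t$, this is the natural gradient in
trajectory space with learning rates given by
$1/\eta_t=1+1/((1+\alpha_t)\eta_{t-1})$ \cite[Thm.~5]{Oll19}. All the
rates $\eta_t=(t+2)^{-a}$ with $0<a\leq1$ arise in this way.

\begin{defi}[Failure to settle]
The filter \emph{cannot settle on $\Omega$} if there is $c_0>0$ with the
following property. For every $\sigma\in(0,1]$, every true trajectory in
$\Omega$ and every schedule, Lebesgue-almost every $(s_0,P_0)$ satisfies
\begin{equation}
\limsup_{t\to\infty}|s_t-s^*_t|\geq c_0\sigma^2\qquad\text{almost surely.}
\end{equation}
\end{defi}

In particular, the schedule may be designed with knowledge of $\sigma$
and of the true trajectory.

\section{Shear and Curvature}

The noiseless prediction step acts on pairs $(s,P)$ by the
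\emph{transport map}
\begin{equation}
\cT(s,P)=\bigl(f(s),\,F(s)PF(s)^\top\bigr).
\end{equation}
The model case of shear is the following.

\begin{defi}[Twist torus]
The set $\Omega$ is a \emph{twist torus} if, in some smooth coordinates
$(\theta,I)\in(\R^d/\Z^d)\times\R^d$ near $\Omega$, one has
$\Omega=\{I=0\}$ and
\begin{equation}
\label{eq:twist}
f(\theta,I)=\bigl(\theta+\omega+I+O(|I|^2),\ I+O(|I|^2)\bigr),
\end{equation}
where the multiples of $\omega$ are dense in $\R^d/\Z^d$. It is
\emph{integrable} if both remainders vanish.
\end{defi}

These coordinates only describe the system. The filter runs in the given
coordinates $s$.

\begin{defi}[Curved conservative system with shear]
\label{def:hyp}
We consider the following four conditions. All the functions involved are
smooth near $\Omega$.
\begin{description}
\item[(V)] There is an invariant density $\lambda>0$:
$\lambda(f(s))\,|\det F(s)|=\lambda(s)$.
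\item[(O)] The system is observable: for $s\in\Omega$ and $v\neq0$, one
has $\partial(h\circ f^j)(s)\,v\neq0$ for some $j\geq0$.
\item[(S)] There are conserved quantities $E=(E_i)_i$, $E\circ f=E$, with
Jacobian matrix $N=\partial E$, and a matrix field $\varphi$ of the same
shape as $N$, such that
\begin{equation}
\beta:=(\varphi\circ f)\,F-\varphi-N
\end{equation}
vanishes near $\Omega$. If $\Omega$ is a twist torus, we only require
$\beta$ to vanish on $\Omega$.
\item[(C)] For the same $E$, the function
\begin{equation}
k(s,P)=\sum_i\bigl|P^{1/2}E_i''(s)\,P\,H(s)^\top\bigr|^2
\end{equation}
does not vanish identically on any bounded orbit $(\cT^j(s,P))_{j\in\Z}$
with $s\in\Omega$, $P\succeq0$ and $P\neq0$.
\end{description}
\end{defi}

In the shear condition (S), $\varphi v$ is the phase shift caused by a
perturbation $v$. It grows at each step by the energy shift $Nv$. The
curvature condition (C) says that the level sets of $E$ bend in the
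directions in which the filter makes its corrections. It is the only one
of the four conditions which refers to the coordinates.

\section{Statement of the Results}

\begin{thm}[No schedule converges]
\label{thm:main}
Under conditions \textup{(V), (O), (S)} and \textup{(C)}, the extended
Kalman filter cannot settle on $\Omega$.
\end{thm}

For mechanical systems, curvature comes from a virial identity. We take
unit masses, which a linear change of variables always achieves; the
filter commutes with such changes.

\begin{thm}[Mechanical systems]
\label{thm:mech}
Let $f$ be the time-$\Delta$ map of $\ddot q=-\nabla V(q)$ in the
coordinates $s=(q,\dot q)$, with $V$ smooth on an open subset of $\R^d$.
Let $\Omega$ be a compact set invariant under the flow. Assume that the
sensor sees the position: on $\Omega$, the equality
$H\,(\delta q,\delta\dot q)=0$ implies $\delta q=0$. Then the filter
cannot settle on $\Omega$ in each of the following cases.
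\begin{enumerate}
\item[(a)] $V=-1/|q|$, the set $\Omega$ is an elliptic orbit, and
$\Delta$ is not a rational multiple of its period.
\item[(b)] $\Omega=\{I=0\}$ is a $d$-dimensional torus near which the
motion reads $\dot\theta=\omega_0+I+O(|I|^2)$, $\dot I=O(|I|^2)$, and the
multiples of $\Delta\omega_0$ are dense in $\R^d/\Z^d$.
\item[(c)] $V$ is homogeneous of degree $\nu\neq2$, no fixed vector
$v\neq0$ satisfies $V''(q(t))\,v=0$ along a whole trajectory in $\Omega$,
and $\Delta>0$ is small enough.
\end{enumerate}
\end{thm}

Case (b) covers every Diophantine KAM torus satisfying Kolmogorov's
nondegeneracy condition, for all but countably many $\Delta$. Indeed, one
averaging step puts the Hamiltonian near such a torus in the form
$\mathrm{cst}+\omega_0\cdot J+\frac12J^\top MJ+O(|J|^3)$ with $M$
constant and invertible \cite{AKN06}, and one takes $I=MJ$.

Case (c) applies to collision-free compact invariant sets of the
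Newtonian $N$-body problem, with the center of mass removed. For a star
of mass $m_0$ and planets of masses $m_i$ at mutual distances $r_{ij}$,
the Hessian is invertible wherever
\begin{equation}
\frac{m_0}{r_{i0}^3}>4\sum_{j\neq0,i}\frac{m_j}{r_{ij}^3}
\qquad\text{for every planet }i.
\end{equation}
To see this, note that a kernel vector $(v_i)$ satisfies
$\sum_{j\neq i}m_jT_{ij}(v_i-v_j)=0$, where the tidal matrix $T_{ij}$ has
singular values between $r_{ij}^{-3}$ and $2r_{ij}^{-3}$. The equation
for the planet with the largest $|v_i-v_0|$ forces all the $v_i$ to be
equal.

One might hope to restore convergence by a nonlinear change of variables.
For integrable systems, the compactness of the torus forbids it.

\begin{thm}[No global chart helps]
\label{thm:charts}
Let $\Omega\subset\R^n$ be an integrable twist torus. Assume that for no
constant $v\neq0$ does $(\partial h/\partial\theta)\,v$ vanish on a
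nonempty open subset of $\Omega$. Then the filter cannot settle on
$\Omega$.
\end{thm}

These hypotheses are preserved by every diffeomorphism of $U$ onto an
open subset of $\R^n$. The one on $h$ holds if $H$ is injective. For
analytic data, it fails only if $h|_\Omega$ is invariant under a
one-parameter group of translations of $\theta$, in which case the phase
cannot be identified at all.

Angles are not a global chart, and they escape the obstruction.

\begin{prop}[Efficiency in unwrapped angles]
\label{prop:angles}
In the setting of Theorem~\ref{thm:charts}, run the filter in the
coordinates $(\theta,I)$, with $\theta$ lifted to $\R^d$ and
$\alpha_t=0$, $Q_t=0$. There is a constant $C$, locally uniform in $P_0$,
such that if $|s_0-s_0^*|\leq1/C$ then $s_t-s_t^*\to0$ on an event of
probability at least $1-C\sigma^2$.

On this event, $(t^{1/2}(\theta_t-\theta^*_t),\,t^{3/2}I_t)$ equals a
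centered Gaussian vector plus a term tending to $0$ in probability. The
limiting covariance of the Gaussian vector is the limit of the inverse
Fisher matrix of $y_1,\dots,y_t$ in these rescaled coordinates.
\end{prop}

This proposition is included for contrast. Its proof, by a standard
bootstrap, is in Appendix~\ref{sec:angles}.

\section{Proof of Theorem~\ref{thm:main}}

Draw $(s_0,P_0)$ from a law with an everywhere positive density,
independently of the noise. For $0<\eps\leq\eps_0$, let $\cA$ be the
event that the filter never stops and that
\begin{equation}
|s_{t|t-1}-s_t^*|\leq\eps\quad\text{and}\quad|s_t-s_t^*|\leq\eps
\qquad\text{for all large }t.
\end{equation}
We shall prove that $\Pr(\cA)=0$ for $\eps=\rho^2\sigma^2$, where
$\rho>0$ depends only on the system. Since $f$ is Lipschitz near
$\Omega$, the theorem then follows from Fubini's theorem.

The constants $C$, the small constant $\eps_0$, and the constants in
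$O(\cdot)$ depend only on $f$, $h$, $\Omega$ and the data of
Definition~\ref{def:hyp}. They never depend on $\sigma$, $\eps$ or the
schedule. Terms $o(\cdot)$ and finite random variables $C'$ may depend on
everything. \emph{Statements about the filter are understood almost
surely on $\cA$, for large times.}

Let $\cF_t$ be generated by the initialization and $\xi_1,\dots,\xi_t$.
We follow the pair
\begin{equation}
z_t=(s_{t|t-1},P_t),
\end{equation}
which is $\cF_{t-1}$-measurable. Four maps lead from $z_t$ to $z_{t+1}$:
the gradient step \eqref{eq:grad}, the transport $\cT$, the addition of
process noise in \eqref{eq:noise}, and the Fisher update
\eqref{eq:fisher}. The first one changes only $s$, and the last two
change only $P$.

Set $p=\tr P$, $p_t=\tr P_t$ and
$\cN=\{(s,P):\dist(s,\Omega)\leq\eps_0,\ P\succ0,\ p\leq1\}$. For a
function $\chi$ on $\cN$, write
\begin{equation}
\Sm{\chi}=\sum_{t=1}^T\chi(z_t),
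\end{equation}
where terms with $z_t\notin\cN$ are omitted. All sums over time stop at
$T$, and $T\to\infty$.

We use two classical facts \cite[\S\S12.13--12.15]{Wil91}. The first is
L\'evy's Borel--Cantelli lemma: almost surely, events $B_t\in\cF_t$ occur
infinitely often if and only if $\sum\Pr(B_t|\cF_{t-1})=\infty$. The
second is a consequence of the strong law for martingales: for bounded
$\cF_{t-1}$-measurable vectors $v_t$ and numbers $w_t\geq0$,
\begin{equation}
\label{eq:mart}
\Bigl|\sum v_t\cdot\xi_t\Bigr|\leq\tfrac12\sum|v_t|^2+C',
\qquad
\sum w_t(1+|\xi_t|)^5\leq C\sum w_t+C'.
\end{equation}

\subsection{The Gain Vanishes}

We measure the process noise added at time $t$ by
\begin{equation}
b_t=\ln\det P_{t|t-1}-\ln\det\bigl(F(s_{t-1})P_{t-1}F(s_{t-1})^\top\bigr)
\geq0.
\end{equation}
The bound on $\sum b_t$ below is what allows us to treat all schedules at
once.

\begin{lem}
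\label{lem:gain}
\begin{enumerate}
\item[(i)] $p_t\to0$ and $P_t\preceq P_{t|t-1}\preceq(1+Cp_t)P_t$.
\item[(ii)] $\sigma p_t|\xi_t|\leq C_1\eps$, where $C_1$ depends only on
the system.
\item[(iii)] $\Sm p\to\infty$, and both $\sum b_t$ and
$\bigl|\sum\ln|\det F(s_t)|\bigr|$ are at most $C\Sm p$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\Psi$ be the upper tail of the standard Gaussian law. Given
$\cF_{t-1}$, the step $s_t-s_{t|t-1}$ is Gaussian with covariance
$\sigma^2K_tK_t^\top$. Whatever its mean, it is longer than $2\eps$ with
probability at least $\Psi(2\eps/(\sigma\|K_t\|))$. On $\cA$ this happens
finitely often, so
\begin{equation}
\label{eq:BC}
\sum_{t\geq1}\Psi\bigl(2\eps/(\sigma\|K_t\|)\bigr)<\infty .
\end{equation}
Hence $K_t\to0$. By \eqref{eq:fisher},
$P_t\preceq P_{t|t-1}\preceq(1-\|H_tK_t\|)^{-1}P_t$, and so
$P_{t+1}\succeq\frac12F(s_t)P_tF(s_t)^\top$.

By (O) and compactness there is $T_0$ such that, if $\eps_0$ is small,
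\[
\sum_{j=0}^{T_0}\bigl|H_{t+j}F(s_{t+j-1})\cdots F(s_t)\,v\bigr|^2
\geq|v|^2/C\qquad\text{for all }v.
\]
Applying this to the columns of $P_t^{1/2}$ gives
\[
p_t\leq C\sum_{j=0}^{T_0}\tr\bigl(H_{t+j}P_{t+j}H_{t+j}^\top\bigr)
\leq C\max_{0\leq j\leq T_0}\|K_{t+j}\|.
\]
This proves (i). With \eqref{eq:BC}, it also shows that
$\Pr(\sigma p_t|\xi_t|>C_1\eps\,|\,\cF_{t-1})$ is summable for a suitable
$C_1$, which proves (ii).

By (V), $\ln|\det F(s_t)|=\ln\lambda(s_t)-\ln\lambda(s_{t+1|t})$. Up to a
bounded term, the sum of these quantities is
$\sum(\ln\lambda(s_t)-\ln\lambda(s_{t|t-1}))$. Since
$|s_t-s_{t|t-1}|\leq Cp_t(1+|\xi_t|)$, its absolute value is at most
$C\Sm p+C'$ by \eqref{eq:mart}. By (i), the Fisher update lowers
$\ln\det P$ by at most $Cp_t$. Adding up the increments of $\ln\det P$,
we obtain
\[
0\leq\sum b_t\leq\ln\det P_T+C\Sm p+C'.
\]
As $\ln\det P_T\to-\infty$, (iii) follows.
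\end{proof}

\subsection{Telescoping Along the Filter}

For a matrix field $X$ with $n$ columns, set $|X|_P^2=\tr(XPX^\top)$. Fix
$\kappa=29/10$ and define
\begin{equation}
r=|N|_P^2,\quad g=\sqrt{r+p^\kappa},\quad \ell=\frac g{\sqrt p},\quad
m=\frac{p^{5/3}}{g^{2/3}},\quad \mu=\frac{k}{p^{4/3}g^{2/3}}.
\end{equation}
Here $r$ is the variance that the filter assigns to the conserved
quantities. It satisfies $r\circ\cT=r$, since $(N\circ f)F=N$. Thus $g$
is the thickness of the covariance ellipsoid, slightly regularized, and
$\ell$ is the distance in $s$ over which $g$ can change appreciably. The
ratio $m/p$ is large when the ellipsoid is thin. On $\cN$ we have
$p^{\kappa/2}\leq g\leq C\sqrt p$, and therefore
\begin{equation}
\label{eq:exponents}
\ell\leq C,\qquad p/\ell\leq p^{1/20},\qquad m\leq p^{7/10},\qquad
p^\kappa g^{-3/2}\leq p^{1/40}\,m.
\end{equation}

\begin{defi}[Size of a function]
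A smooth function $\chi$ \emph{has size} $w$, a positive function, if on
$\cN$
\[
|\chi|+\ell\,|\partial_s\chi|+\ell^2|\partial^2_s\chi|
+\sup_{-P\preceq B\preceq P}|\partial_P\chi\cdot B|\leq Cw.
\]
\end{defi}

By the Leibniz rule, sizes multiply. If $\chi$ has size $w$ and
$\chi\geq w/C$, then any fixed power $\chi^e$ has size $w^e$. A
homogeneous polynomial of degree $i$ in $P$, with smooth coefficients in
$s$, has size $p^i$. Finally, for smooth matrix fields $X$ and $Y$,
\begin{equation}
\label{eq:bilinear}
\tr(XPY^\top)\quad\text{has size}\quad(|X|_P+g)(|Y|_P+g).
\end{equation}
Indeed, by Cauchy--Schwarz its value and its $P$-derivative are at most
$|X|_P|Y|_P$, its first $s$-derivative is at most
$C\sqrt p\,(|X|_P+|Y|_P)$, and its second is at most $Cp$.

In particular $r$ has size $g^2$. For fixed $j\in\Z$, the function
$p\circ\cT^j$ is linear in $P$ and comparable to $p$, and $k\circ\cT^j$
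is cubic in $P$. So $m\circ\cT^j$ and $\mu\circ\cT^j$ have size $m$. We
shall need only finitely many $j$, determined by the system, and we take
$\eps_0$ small enough for these.

The next lemma compares the filter with pure transport.

\begin{lem}[Telescoping]
\label{lem:tel}
Let $w=m$ or $w=\sqrt g$. If $\chi$ and $\chi\circ\cT$ have size $w$,
then
\[
\bigl|\Sm{\chi\circ\cT-\chi}\bigr|\leq C\eps\Sm{wp/\ell}+o(\Sm{m+p}).
\]
\end{lem}

\begin{proof}
In both cases $w\to0$ uniformly as $p\to0$, and $wp^2/\ell^2=o(m)$ by
\eqref{eq:exponents}. The sum of $\chi(z_{t+1})-\chi(z_t)$ is bounded. So
it is enough to estimate the sum of
\[
\chi(z_{t+1})-\chi(\cT z_t)=
\bigl[\chi\circ\cT(s_t,P_t)-\chi\circ\cT(z_t)\bigr]
+\bigl[\chi(z_{t+1})-\chi\circ\cT(s_t,P_t)\bigr].
\]

In the first bracket, $s$ moves along a segment of length at most
$Cp_t(1+|\xi_t|)$, within distance $\eps$ of $s_t^*$. Since
$|\partial_sg|\leq C\sqrt p$ and $g\geq p^{3/2}$, any two values of $g$
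on this segment are within a factor $C(1+|\xi_t|)$ of each other. By
Taylor's formula the bracket equals
\[
\partial_s(\chi\circ\cT)\,K_t
\bigl(h(s^*_t)-h(s_{t|t-1})+\sigma\xi_t\bigr)
+O\bigl((1+|\xi_t|)^5\,wp^2/\ell^2\bigr),
\]
with all functions evaluated at $z_t$. The difference of the values of
$h$ contributes at most $C\eps wp/\ell$. The coefficient of $\xi_t$ is
$\cF_{t-1}$-measurable, with squared norm $O(w^2p^2/\ell^2)=o(m)$. By
\eqref{eq:mart}, this term and the remainder add up to $o(\Sm{m+p})$.

In the second bracket $s$ is fixed. The covariance goes from
$P'=F(s_t)P_tF(s_t)^\top$ to $P_{t+1|t}$, then to $P_{t+1}$. All three
traces are at most $2p_{t+1}$, so the supremum $\bar w_t$ of $w$ on these
two segments tends to $0$. We have
$P'\preceq P_{t+1|t}\preceq e^{b_{t+1}}P'$. Thus the first move changes
$\chi$ by at most $C\bar w_tb_{t+1}$: use the bound on $\partial_P\chi$
if $b_{t+1}\leq1$, and the bound on $\chi$ otherwise. By
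Lemma~\ref{lem:gain}(i), the second move changes $\chi$ by at most
$C\bar w_tp_{t+1}$. By Lemma~\ref{lem:gain}(iii), the total is
$o(\Sm p)$.
\end{proof}

\subsection{Curvature Is Felt on Average}

The function $\mu=mk/p^3$ may vanish at some points. Condition (C)
prevents it from being negligible along the filter.

\begin{lem}
\label{lem:curv}
$\Sm m\leq C\Sm\mu+o(\Sm p)$.
\end{lem}

\begin{proof}
Write $p^{(j)}=p\circ\cT^j$. Let $Z$ be the set of $(s,P)$ with
$s\in\Omega$, $P\succeq0$ and $P\neq0$, such that $k$ vanishes on the
whole orbit. It is invariant under $\cT$ and under scaling of $P$, and
$Z\cap\{p=1\}$ is compact. By (C), all its orbits are unbounded. So there
is $T_1$ such that $\max_{|j|\leq T_1}p^{(j)}\geq2p$ on $Z$.

Iterating, from any point of $Z$ we find times $0=j_0,j_1,\dots$ with
$|j_{i+1}-j_i|\leq T_1$ and $p^{(j_i)}\geq2^ip$. Given $T_2$, the first
$i$ with $|j_i|\geq T_2$ satisfies $i\geq T_2/T_1$ and $|j_i|<T_2+T_1$.
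Hence $\max(p^{(T_2)},p^{(-T_2)})\geq2^{T_2/T_1}p/C$, with $C$
independent of $T_2$. Fix $T_2$ so that this exceeds $10p$.

The open set $\{\max(p^{(T_2)},p^{(-T_2)})>10p\}$ and the open sets
$\{k\circ\cT^j>0\}$ now cover the compact set
$\{s\in\Omega,\ P\succeq0,\ p=1\}$. By homogeneity, there is $T_3$ such
that, if $\eps_0$ is small, each point of $\cN$ satisfies
\[
\max\bigl(p^{(T_2)},p^{(-T_2)}\bigr)\geq10p
\qquad\text{or}\qquad
p^3\leq C\sum_{|j|\leq T_3}k\circ\cT^j .
\]
At fixed $r$, multiplying $p$ by at least $10$ multiplies $m$ by at least
$10^{7/10}>4$. Since $\cT$ preserves $r$, in both cases
\[
m\leq\tfrac14\bigl(m\circ\cT^{T_2}+m\circ\cT^{-T_2}\bigr)
+C\sum_{|j|\leq T_3}\mu\circ\cT^j .
\]
Sum this along the filter. As $mp/\ell=o(m)$, Lemma~\ref{lem:tel} lets us
remove each $\cT^j$ at a cost $o(\Sm{m+p})$. We get
$\Sm m\leq\frac12\Sm m+C\Sm\mu+o(\Sm{m+p})$, and the lemma follows.
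\end{proof}

\subsection{Shear Makes the Covariance Thin}

When $\beta=0$, transport increases the covariance between phase and
energy by $r$ at each step. A suitable normalization of this covariance
is bounded, and still increases by about $g$. This bounds $\Sm g$.

\begin{lem}
\label{lem:shear}
For every $\delta\in(0,1]$, with $C$ independent of $\delta$,
\[
\Sm g\leq C(\delta+\eps)\Sm p
+C\eps\,\delta^{-1/2}\Sm m^{3/4}\Sm p^{1/4}+o(\Sm{m+p}).
\]
\end{lem}

\begin{proof}
For $\tau\in[0,1]$, set $\varphi_\tau=\varphi+\tau(N+\beta)$ and
$\tilde p=(1-\tau)p+\tau\,p\circ\cT$, and let
\[
a=|\varphi_\tau|_P^2,\qquad c=\tr(\varphi_\tau PN^\top),\qquad
D=r+\tilde p^{\,\kappa}+\delta^2a^2,\qquad
\Lambda_\tau=\frac c{\sqrt D}.
\]
Since $\varphi_1=(\varphi\circ f)F$, we have
$\Lambda_1=\Lambda_0\circ\cT$. Note that $c^2\leq ar$, $a\leq Cp$,
$g^2\leq CD$ and $\delta^2(\sqrt a+g)^4\leq CD$. By \eqref{eq:bilinear},
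$D$ has size $D$, and $c$ has size
$(\sqrt a+g)g\leq C\delta^{-1/2}D^{1/4}g$. Therefore
$\delta^{1/2}\Lambda_\tau$ has size $\sqrt g$, uniformly in $\delta$ and
$\tau$.

We have $\partial_\tau c=r+\tr(\beta PN^\top)$ and
$\partial_\tau a=2c+2\tr(\beta P\varphi_\tau^\top)$, so that
\begin{align*}
\partial_\tau\Lambda_\tau={}&\frac r{\sqrt D}
-\frac{2\delta^2ac^2}{D^{3/2}}
-\frac{\Lambda_\tau\,\partial_\tau(\tilde p^{\,\kappa})}{2D}\\
&+\left[\frac{\tr(\beta PN^\top)}{\sqrt D}
-\frac{2\delta^2ac\,\tr(\beta P\varphi_\tau^\top)}{D^{3/2}}\right].
\end{align*}
The first term equals
$\sqrt D-(\tilde p^{\,\kappa}+\delta^2a^2)/\sqrt D$, which is at least
$g-Cp^{\kappa/2}-\delta a$. The others are bounded in absolute value as
follows. The second is at most $2\delta a$. The third is at most
$C\delta^{-1/2}p^\kappa g^{-3/2}$, which is $o(m)$ by
\eqref{eq:exponents}. The bracket is at most $C|\beta|\sqrt p$, by
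Cauchy--Schwarz. Integrating over $\tau$,
\[
g\leq\Lambda_0\circ\cT-\Lambda_0+C\delta p+C|\beta|\sqrt p+o(m+p).
\]
Sum along the filter, and apply Lemma~\ref{lem:tel} to
$\delta^{1/2}\Lambda_0$. Since $\sqrt g\,p/\ell=m^{3/4}p^{1/4}$,
H\"older's inequality gives the result when $\beta=0$.

For a twist torus we only know that $|\beta|\leq C|I|$. It remains to
show that $\Sm{|I|^2}\leq C\eps^2\Sm p$, for then
$\Sm{|\beta|\sqrt p}\leq C\eps\Sm p$. For $s$ within distance $\eps$ of
$s_t^*$, let
\[
\psi_t(s)=\bigl(\theta(s)-\theta(s_t^*)\bigr)\cdot I(s),
\]
using the small lift of the difference of angles. By \eqref{eq:twist},
\[
\psi_{t+1}(s_{t+1|t})-\psi_t(s_t)=(1+O(\eps))\,|I(s_t)|^2
\geq\tfrac12|I(s_{t+1|t})|^2 .
\]
Moreover $|\partial\psi_t|\leq C\eps$ and $|\partial^2\psi_t|\leq C$, so
\[
\psi_t(s_t)-\psi_t(s_{t|t-1})
=\sigma\,\partial\psi_t(s_{t|t-1})K_t\xi_t
+O\bigl(\eps^2p_t+p_t^2(1+|\xi_t|)^2\bigr).
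\]
Add these two relations and sum over $t$. The left-hand side telescopes
and stays bounded. By \eqref{eq:mart} we get
$\Sm{|I|^2}\leq C\eps^2\Sm p+o(\Sm p)$, as needed.
\end{proof}

\subsection{A Volume Inequality}

We now show that the covariance cannot be that thin. The idea is to bias
the observation noise so that it pushes the filter away from the set
where $r$ is small. If the covariance is thin, this bias expands volume a
lot and costs little likelihood. But the filter stays in a region of
finite volume.

Write $K=PH(s)^\top$, with columns $K^j$. Define vectors $\zeta$ and $u$
in $\R^{\dim y}$ by
\begin{equation}
\zeta_j=\tfrac12\,\partial_sr\,K^j=\sum_iN_iPE_i''K^j,
\qquad
u=\sigma^{-1/3}p^{-4/3}g^{-2/3}\,\zeta,
\end{equation}
where $N_i=\partial E_i$. We set $u=0$ outside $\cN$ and after the filter
has stopped.

\begin{lem}
\label{lem:u}
On $\cN$ we have $|u|^2\leq Cp^{1/3}(g/\sigma)^{2/3}$,
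$\|\sigma K\partial_su\|\leq Cm$, and
\[
\sigma\tr(K\partial_su)\geq\tfrac13\sigma^{2/3}\mu-Cp .
\]
\end{lem}

\begin{proof}
The first two bounds follow from $|\zeta|\leq Cgp^{3/2}$,
$|\partial_s\zeta|\leq Cp^2$ and $|\partial_sg|\leq C\sqrt p$.

In $\sum_j\partial_s\zeta_j\,K^j$, differentiating the factors $N_i$
gives exactly $k$. The other terms keep the factor $N_iP$ and are
$O(gp^{5/2})$. Also $\partial_s(g^2)K^j=2\zeta_j$. Hence
\[
\sigma\tr(K\partial_su)=\sigma^{2/3}p^{-4/3}g^{-2/3}
\Bigl(k-\frac{2|\zeta|^2}{3g^2}+O(gp^{5/2})\Bigr).
\]
By Cauchy--Schwarz, $|\zeta|^2\leq rk\leq g^2k$. The last term
contributes $O(p^{7/6}g^{1/3})=O(p)$.
\end{proof}

\begin{lem}
\label{lem:ac}
For every $t\geq1$, the law of $z_t$, restricted to the event that the
filter has not stopped, is absolutely continuous.
\end{lem}

\begin{proof}
On symmetric matrices, $B\mapsto MBM^\top$ has determinant
$(\det M)^{n+1}$. So the transport, the addition of process noise and the
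Fisher update have respective Jacobians
\begin{equation}
\label{eq:jac}
|\det F|^{n+2},\qquad(1+\alpha_t)^{n(n+1)/2},\qquad
\bigl(\det P_t/\det P_{t|t-1}\bigr)^{n+1}.
\end{equation}
The last two maps are injective and act on $P$ for each fixed $s$. By
Fubini's theorem the change of variables formula applies to them, even
though the schedule is only Borel. All three maps preserve absolute
continuity.

For a fixed observation $y$, the gradient step is a smooth map whose
Jacobian is a polynomial in $y$. At $y=h(s)$ this polynomial equals
$\det(\Id-PH^\top H)$, which by \eqref{eq:fisher} is positive at every
possible value of $z_t$. So for almost every $y$, the step is a local
diffeomorphism at almost every such value. Since $y_t$ has a density and
is independent of $z_t$, the lemma follows by induction.
\end{proof}

\begin{prop}[Volume inequality]
\label{prop:vol}
Along some random sequence of times $T\to\infty$,
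\[
\sigma^{2/3}\Sm\mu\leq C\Sm p+C\Sm g/\sigma+o(\Sm{m+p}).
\]
\end{prop}

\begin{proof}
Set $\tilde\xi_t=\xi_t-u(z_t)$. For a fixed value $\tilde\xi$ of
$\tilde\xi_t$, the gradient step is the map
\[
G(s)=s+K(s,P)\bigl(h(s_t^*)-h(s)+\sigma\tilde\xi+\sigma u(s,P)\bigr).
\]
Choose $p_*\in(0,1]$ so that $|u|\leq1$ when $p\leq p_*$, and consider
the conditions
\begin{equation}
\label{eq:good}
|s-s_t^*|\leq\eps,\qquad p\leq p_*,\qquad
\sigma p|\tilde\xi|\leq2C_1\eps .
\end{equation}
Under these conditions,
$\partial_sG=\Id+\sigma K\partial_su+O(p+\sigma p|\tilde\xi|)$. By
Lemma~\ref{lem:u} and \eqref{eq:exponents}, we have
$\|\partial_sG-\Id\|\leq\frac12$ once $\eps_0$ and $p_*$ are small. For
each $P$, the set of $s$ satisfying \eqref{eq:good} is a ball or is
empty, so $G$ is injective on it. Expanding the determinant,
\begin{equation}
\label{eq:logdet}
\ln\det\partial_sG\geq
\tfrac13\sigma^{2/3}\mu-Cp\,(1+|\tilde\xi|)-Cm^2 .
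\end{equation}

Fix $t_0$. Let $\mathcal E_T$ be the event that $z_{T+1}\in\cN$ and that,
for all $t_0\leq t\leq T$, the pair $(z_t,\tilde\xi_t)$ satisfies
\eqref{eq:good} and $|s_t-s_t^*|\leq\eps$. Let $\mathcal J_T$ be the
product of the Jacobians $\det\partial_sG$ and \eqref{eq:jac} over all
the steps from $z_{t_0}$ to $z_{T+1}$. Let
\[
L_T=\exp\sum_{t=t_0}^T
\Bigl(u(z_t)\cdot\xi_t-\tfrac12|u(z_t)|^2\Bigr).
\]
We claim that
\begin{equation}
\label{eq:liouville}
\int\E\bigl[L_T\,\mathcal J_T\,\mathbf 1_{\mathcal E_T}
\bigm|z_{t_0}=z\bigr]\,\mathrm dz
\leq\operatorname{vol}(\cN)<\infty,
\end{equation}
where the expectation refers to the filter started from $z$ at time
$t_0$.

Indeed, each factor of $L_T$ is the ratio of the standard Gaussian
densities at $\tilde\xi_t$ and at $\xi_t$. So weighting by $L_T$ makes
$\tilde\xi_{t_0},\dots,\tilde\xi_T$ independent standard Gaussian
vectors, whatever $z$. Fix their values and integrate over $z$ first. On
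the set of $z$ for which $\mathcal E_T$ holds, the map $z\mapsto z_{T+1}$
is a composition of injective maps, since $f$ is injective near $\Omega$.
Its Jacobian is $\mathcal J_T$ and its image lies in $\cN$. This proves
\eqref{eq:liouville}.

By Fatou's lemma, for almost every $z$ we have
$\liminf L_T\mathcal J_T<\infty$ almost surely on
$\bigcap_T\mathcal E_T$. By Lemma~\ref{lem:ac}, the same is true for the
actual filter. By Lemma~\ref{lem:gain}, almost every point of $\cA$
belongs to $\bigcap_T\mathcal E_T$ for some $t_0$. For this $t_0$, the
quantity $\ln(L_T\mathcal J_T)$ is bounded above along a sequence of
times.

It remains to bound it from below. By \eqref{eq:mart},
Lemma~\ref{lem:u} and Young's inequality,
\[
\ln L_T\geq-\Sm{|u|^2}-C'\geq-C\Sm p-C\Sm g/\sigma .
\]
By Lemma~\ref{lem:gain}, the logarithms of the Jacobians \eqref{eq:jac}
add up to at least $-C\Sm p$. With \eqref{eq:logdet} and \eqref{eq:mart},
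this gives
\[
\ln\mathcal J_T\geq\tfrac13\sigma^{2/3}\Sm\mu-C\Sm p-o(\Sm{m+p}).
\]
Since $\Sm p\to\infty$, the proposition follows.
\end{proof}

\subsection{End of the Proof}

Take $\eps=\rho^2\sigma^2$ and $\delta=\rho\sigma$, with $\rho$ small,
and set
\[
\bar m=\sigma^{2/3}\,\frac{\Sm m}{\Sm p},\qquad
\bar g=\frac{\Sm g}{\sigma\Sm p}.
\]
Along the sequence of Proposition~\ref{prop:vol}, we eventually have
\begin{equation}
\bar g\leq C\rho\,(1+\bar m),\qquad
\bar m\leq C(1+\bar g),\qquad
1\leq\bar m^{3/5}\,\bar g^{2/5}.
\end{equation}
The first inequality is Lemma~\ref{lem:shear}. The second combines
Lemma~\ref{lem:curv} with Proposition~\ref{prop:vol}. The third is
H\"older's inequality applied to $p=m^{3/5}g^{2/5}$.

For small $\rho$, the first two give $\bar m\leq C$ and
$\bar g\leq C\rho$. The third then gives $1\leq C\rho^{2/5}$, which is
false once $\rho$ is below a constant depending only on the system. Hence
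$\Pr(\cA)=0$, and Theorem~\ref{thm:main} is proved.\qed

\section{Proofs for Mechanical Systems and Tori}

In the setting of Theorem~\ref{thm:mech} we use one conserved quantity,
the energy $E=\frac12|\dot q|^2+V(q)$. A \emph{Jacobi field} is a
solution $(\delta q,\delta\dot q)$ of the linearized equation of motion.
Curvature rests on the following lemma, in which time is continuous.

\begin{lem}[Virial identity for covariances]
\label{lem:virial}
Let $(s(t),P(t))_{t\in\R}$ be transported by the flow, with
$s(t)\in\Omega$ and $P(t)\succeq0$ bounded. If $k$ vanishes along this
curve, then $P(t)=\diag(A,0)$ for a constant matrix $A$, and
$V''(q(t))A=0$ for all $t$.
\end{lem}

\begin{proof}
Write
$P=\left(\begin{smallmatrix}A&B^\top\\B&\Gamma\end{smallmatrix}\right)$.
Transport gives $\dot A=B+B^\top$ and $\dot B=\Gamma-V''A$.

From $k=0$ we get $HPE''PH^\top=0$. By the assumption on the sensor, the
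rows of $(\Id\ \,0)$ are linear combinations of those of $H$. Since
$E''=\diag(V'',\Id)$, it follows that $AV''A+B^\top B=0$. Therefore
\begin{equation}
\frac14\frac{\mathrm d^2}{\mathrm dt^2}\tr A^2
=\frac{\mathrm d}{\mathrm dt}\tr(AB)
=\tfrac12|B+B^\top|^2+\tr(A\Gamma)+|B|^2 .
\end{equation}
The three terms are nonnegative. A bounded convex function on $\R$ is
constant, so they vanish. Thus $B=0$, the matrix $A$ is constant, and
$A\Gamma=0$. Finally $\dot B=0$ gives $\Gamma=V''A$, whence
$\Gamma^2=V''A\Gamma=0$ and $\Gamma=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mech}]
We check the conditions of Theorem~\ref{thm:main}. Condition (V) holds
with $\lambda=1$.

\emph{Shear in cases (a) and (c).} Homogeneity gives
$V''q=(\nu-1)\nabla V$. So along any Jacobi field,
\[
\frac{\mathrm d}{\mathrm dt}
\bigl(2q\cdot\delta\dot q-\nu\,\dot q\cdot\delta q\bigr)
=(2-\nu)\bigl(\dot q\cdot\delta\dot q+\nabla V\cdot\delta q\bigr).
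\]
The last factor is $N(\delta q,\delta\dot q)$, which is constant in time.
Thus $\beta=0$ for
$\varphi=(-\nu\dot q^\top,\,2q^\top)/((2-\nu)\Delta)$.

\emph{Shear in case (b).} After rescaling $I$ by $\Delta$, the set
$\Omega$ is a twist torus. The energy is constant on it, so
$E=\mathrm{cst}+\gamma(\theta)\cdot I+O(|I|^2)$. From $E\circ f=E$ we get
$\gamma(\theta+\omega)=\gamma(\theta)$, so $\gamma$ is constant. By
\eqref{eq:twist}, the choice $\varphi=\gamma^\top\partial\theta$ makes
$\beta$ vanish on $\Omega$.

\emph{Observability and curvature in cases (a) and (b).} Every forward
orbit of $f$ in $\Omega$ is dense. Moreover, every Jacobi field over
$\Omega$ has the form
\begin{equation}
\label{eq:jacobi}
X_0(s(t))+t\,X_1(s(t)),
\end{equation}
where $X_0,X_1\colon\Omega\to\R^n$ are continuous, $X_1$ is invariant
under the linearized flow, and so is $X_0$ if $X_1=0$. In case (b) this
is the formula $(\delta\theta+t\,\delta I,\,\delta I)$. In case (a), all
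nearby orbits are periodic, with a period depending only on $E$. So over
each period a Jacobi field increases by a fixed multiple of $\dot s$,
which gives \eqref{eq:jacobi}.

An invariant field annihilated by $H$ on $\Omega$ has $\delta q=0$ at all
times, hence is zero. Suppose that $H$ annihilates \eqref{eq:jacobi} at
all times $j\Delta$, $j\geq0$. Dividing by $j$ and using density gives
$HX_1=0$, so $X_1=0$. Then $HX_0=0$, so $X_0=0$. This proves (O).

Now suppose that $k$ vanishes on a bounded orbit of $\cT$. Write $P$ as a
sum of rank-one matrices $vv^\top$. The Jacobi field issued from each $v$
has $X_1=0$. So $P$ extends to a continuous invariant field on $\Omega$,
on which $k=0$ by density, and Lemma~\ref{lem:virial} applies. In case
(a), $V''$ is invertible, so $P=0$. In case (b), bounded Jacobi fields
are tangent to $\Omega$. So for $v$ in the range of $A$, the constant
vector $(v,0)$ is everywhere tangent to $\Omega$. At a point where
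$q\cdot v$ is maximal on $\Omega$, this forces $v=0$. Again $P=0$, and
(C) holds.

\emph{Observability and curvature in case (c).} A Jacobi field with
$\delta q(0)=0$ satisfies
$\delta q(\Delta)=\Delta\,\delta\dot q(0)+O(\Delta^2|\delta\dot q(0)|)$,
uniformly on $\Omega$. This gives (O) for small $\Delta$.

Suppose that (C) fails for a sequence of periods $\Delta\to0$. Shift and
rescale each offending orbit so that $p=1$ at time $0$ and $p\leq2$ at
all sampling times. A subsequence of the initial points converges. The
limit generates a curve as in Lemma~\ref{lem:virial} with $P\neq0$. A
nonzero column of $A$ then contradicts the hypothesis on $V''$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:charts}]
The measure $\mathrm d\theta\,\mathrm dI$ gives (V). The choice $E=I$,
$\varphi=\partial\theta$ gives (S). A tangent vector evolves as
$(\delta\theta+j\,\delta I,\,\delta I)$. If $H$ annihilates it for all
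$j\geq0$, then density and the hypothesis on $h$ give first $\delta I=0$,
then $\delta\theta=0$. This is (O).

For (C), consider a point of $\Omega\subset\R^n$ where $|s|^2/2$ is
maximal, with Lagrange multipliers $\gamma_i$ for the constraints
$E_i=0$. The second-order condition reads
\[
\sum_i\gamma_i\,v^\top E_i''v\geq|v|^2
\qquad\text{for all $v$ tangent to }\Omega .
\]
So on a nonempty open subset $O$ of $\Omega$, no nonzero tangent vector
$v$ satisfies $v^\top E_i''v=0$ for all $i$.

On a bounded orbit of $\cT$, the matrix $P$ is supported on the $\theta$
directions, and is constant in the coordinates $(\theta,I)$. If $k$
vanishes on the orbit, then by density it vanishes for this field $P$ on
all of $\Omega$. Each column $v$ of $PH^\top$ is then tangent to $\Omega$
and satisfies $v^\top E_i''v=0$ for all $i$. So $HP=0$ on $O$, and the
hypothesis on $h$ gives $P=0$.
\end{proof}

\appendix

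\section{Appendix: Convergence in Unwrapped Angles}
\label{sec:angles}

\begin{proof}[Proof of Proposition~\ref{prop:angles}]
Here $F=\left(\begin{smallmatrix}\Id&\Id\\0&\Id\end{smallmatrix}\right)$
is constant, and the constants $C$ may depend locally uniformly on $P_0$.
As long as the error $e_t=s_t-s_t^*$ is small, the filter equations give
\[
P_t^{-1}e_t=(F^\top)^{-1}P_{t-1}^{-1}e_{t-1}
+H_t^\top\bigl(\sigma\xi_t+O(|e_{t-1}|^2)\bigr).
\]
Let $S_t=\diag(t^{-1/2}\Id,\,t^{-3/2}\Id)$ and, for $0\leq j\leq t$,
\[
R_{j,t}=\sqrt t\,F^{j-t}S_t=
\begin{pmatrix}\Id&(j/t-1)\Id\\0&\Id/t\end{pmatrix}.
\]
Set $J_t=S_tP_t^{-1}S_t$. Unrolling the recursions for $P_t^{-1}$ and
$P_t^{-1}e_t$,
\begin{align}
J_t&=\frac1t\Bigl(R_{0,t}^\top P_0^{-1}R_{0,t}
+\sum_{j=1}^tR_{j,t}^\top H_j^\top H_jR_{j,t}\Bigr),\\
J_tS_t^{-1}e_t&=\frac1{\sqrt t}\Bigl(R_{0,t}^\top P_0^{-1}e_0
+\sum_{j=1}^tR_{j,t}^\top H_j^\top
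\bigl(\sigma\xi_j+O(|e_{j-1}|^2)\bigr)\Bigr).
\label{eq:unrolled}
\end{align}
Define $J_t^*$ like $J_t$, with $H(s_j^*)$ in place of $H_j$. By
equidistribution of the true angles,
\[
J_t^*\to J^*=\begin{pmatrix}1&-1/2\\-1/2&1/3\end{pmatrix}\otimes
\int_\Omega\Bigl(\frac{\partial h}{\partial\theta}\Bigr)^{\!\top}
\frac{\partial h}{\partial\theta}\,\mathrm d\theta\ \succ0 .
\]
In particular $J_t^*\succeq\Id/C$ for all $t\geq1$. The rescaled Fisher
matrix of the observations tends to $J^*/\sigma^2$.

Fix a small $\rho>0$, assume $|e_0|\leq\rho^2$, and let $\tau$ be the
first time with $|e_t|>\rho(t+1)^{-1/3}$. Consider the martingale
$Y_t=\sum_{j\leq\min(t,\tau)}H_j^\top\xi_j$. For $1\leq t\leq\tau$ we
have $|J_t-J_t^*|\leq C\rho t^{-1/3}$, so $J_t\succeq\Id/C$. Summation by
parts in \eqref{eq:unrolled} then gives
\[
|e_t|\leq\frac Ct\Bigl(\rho^2t^{1/3}+\sigma\max_{j\leq t}|Y_j|\Bigr).
\]
Doob's inequality on dyadic blocks gives
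$\E\sup_tt^{-4/3}|Y_t|^2\leq C$. So, outside an event of probability at
most $C\sigma^2/\rho^4$, we have $\sigma|Y_t|\leq\rho^2t^{2/3}$ for all
$t$. Then $|e_t|\leq C\rho^2t^{-1/3}$ up to time $\tau$. For small
$\rho$, this forces $\tau=\infty$.

On $\{\tau=\infty\}$ we have $J_t\to J^*$, and the initial and quadratic
terms in \eqref{eq:unrolled} are $O(t^{-1/6})$. Replacing $H_j$ by
$H(s_j^*)$ in the noise term, stopped at $\tau$, causes an error of
variance $O(t^{-2/3})$. Thus, on this event and up to a term tending to
$0$ in probability,
\[
S_t^{-1}e_t=\sigma(J^*)^{-1}\frac1{\sqrt t}
\sum_{j=1}^tR_{j,t}^\top H(s_j^*)^\top\xi_j .
\]
The right-hand side is a centered Gaussian vector whose covariance tends
to $\sigma^2(J^*)^{-1}$.
\end{proof}

\end{document}
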